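\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thm-restate,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Unif}{\mathrm{Unif}}

\title{The Cost of Inverting a Permutation\\ in Decoder-Only Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a decoder-only transformer that can apply a permutation described in its prompt can also invert it. We consider permutations of $d$ items whose value at each point is determined by $H$ tokens of the prompt, so that one layer applies them. For constant $H$ and models of small width, we determine the worst-case cost of inverting such a permutation at a single point. Without the causal mask, two layers suffice. With the mask, exactly $H$ layers are required. A decoder with $2\le L<H$ layers can compensate with blank scratch tokens, and the number it needs is $d^{1/(L-1)\pm o(1)}$. Below this threshold its accuracy on random instances is polynomially small, so decoders have one-way permutations unconditionally. The matching construction needs about half the depth of guessing and checking. Its scratch tokens compute on a Reed--Muller encoding of the prompt, and the answer appears when the last layer adds up their results.
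\end{abstract}

\section{Introduction}\label{sec:intro}

A language model is often shown a list whose order should not matter. One way to protect it from that order is to have it restore a canonical one. Alur, Hays, Raghavan and Shah \cite{AHRS} formalize this as inverse permutation learning: the model receives a permutation matrix $P$ and a permuted list $Y_P=PY$ of $d$ rows, and must write $Y$ into its residual stream. They show that a causal decoder cannot do so, and that two layers can if the mask is removed or $d$ scratch tokens are appended.

Their obstruction is that some row would have to move to an earlier position. This applies equally to a model asked to \emph{apply} $P$, and it disappears if we ask for just one row of $Y$ at the last token. Two questions remain. Is inverting a permutation actually harder for a decoder than applying it? If so, how many scratch tokens close the gap?

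\textbf{Inverting local permutations.} We study permutations that are easy to apply because each value depends on a few tokens of the prompt. For example, suppose the chapters of a book are cyclically shifted, as are the sections within each chapter and the paragraphs within each section. The prompt lists the shifts. Three simultaneous lookups tell us where a paragraph went. To find where a paragraph came from, the obvious method makes its three lookups one after another (Figure~\ref{fig:example}).

\begin{figure}[h]
\centering
\begin{tabular}{ll}
\toprule
Apply: $a\mapsto b$ & Invert: $b\mapsto a$\\
\midrule
$b_0=a_0+Z_0$ & $a_0=b_0-Z_0$\\
$b_1=a_1+Z_1(a_0)$ & $a_1=b_1-Z_1(a_0)$\\
$b_2=a_2+Z_2(a_0,a_1)$ & $a_2=b_2-Z_2(a_0,a_1)$\\
\bottomrule
\end{tabular}
\caption{A $3$-local permutation described by tables $Z_0,Z_1,Z_2$. On the left all addresses are known at the start. On the right each address depends on the preceding lookup.}
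\label{fig:example}
\end{figure}

\textbf{Contributions.} We answer both questions for the class of $H$-local permutations. Section~\ref{sec:lower} shows that a small decoder with $2\le L<H$ layers needs $d^{1/(L-1)-o(1)}$ scratch tokens to invert some of them, even on a small constant fraction of inputs. Section~\ref{sec:depth} shows that no scratch tokens are needed with $H$ layers, or with two layers and no mask. Thus the number of parallel lookups used to apply a permutation becomes, in the worst case, exactly the number of layers used to invert it.

Section~\ref{sec:scratch} gives our main construction: $d^{1/(L-1)+o(1)}$ scratch tokens suffice for \emph{every} $H$-local family. Two layers therefore need about $d$ scratch tokens, the number used in \cite{AHRS}, while three layers need about $\sqrt d$ and four need about $d^{1/3}$. Using scratch tokens to guess and check parts of the answer gives the weaker bound $O(d^{1/\lfloor L/2\rfloor})$. We close this gap by adapting the catalytic technique of Cook and Mertz \cite{CM}.

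The closest earlier result is due to Chen, Peng and Wu \cite{CPW}, whose strategy our lower bound builds on. They give a composition task of length $n$ that $L$-layer decoders of width $n^{2^{-4L}}$ cannot solve on all inputs, but that $O(\log L)$ unmasked layers can. Our bound reaches width $n^{\Omega(1/L^2)}$, holds on average, allows polynomially many scratch tokens, and concerns a task that two unmasked layers solve.

\textbf{Limitations.} Our results concern expressivity in one forward pass. As in \cite{CPW}, position-wise computation is unrestricted. We also leave the dimension of queries and keys unrestricted, and width counts only the bits that attention writes. These choices strengthen the lower bound, but the main construction relies on them: its heads select arbitrary sets of positions, as the one-hot position embeddings of \cite{AHRS} permit, and we do not bound its parameter count. The hard family depends on the depth and the scratch budget. The upper bounds assume that every possible description defines a permutation.

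\textbf{Organization.} Section~\ref{sec:results} defines the task and the model and states the theorems. Appendix~\ref{app:related} covers related work and the origins of our techniques, and Appendix~\ref{app:proofs} contains the proofs.

\section{Statement of Technical Results}\label{sec:results}

Throughout, $d\ge2$ is a power of two, $[d]=\{1,\dots,d\}$, and logarithms are base two.

\begin{definition}[Local family of permutations]
Let $\Sigma_1,\dots,\Sigma_d$ be nonempty alphabets of size at most $d$. A \emph{family} assigns a permutation $\pi_z$ of $[d]$ to every description $z\in\Sigma_1\times\dots\times\Sigma_d$. It is \emph{$H$-local} if for each $x\in[d]$ there is a set $N(x)\subseteq[d]$ of at most $H$ positions such that $\pi_z(x)$ depends only on the entries of $z$ in $N(x)$.
\end{definition}

The input is $[z;k;S]$: the $d$ tokens of $z$, one query token $k\in[d]$, and $s\ge0$ blank scratch tokens. Its length is $T=d+1+s$. A model \emph{applies} the family if it always outputs $\pi_z(k)$, and \emph{inverts} it if it always outputs $\pi_z^{-1}(k)$. In the notation of \cite{AHRS}, inverting means naming the row of $Y_P$ that holds row $k$ of $Y$.

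\textbf{The transformer model.} We use a disentangled residual stream \cite{NDL,AHRS}. Position $i$ starts with a row $h_i^{(0)}$ consisting of its token and the index $i$. A head is given by arbitrary real-valued score and value functions $A,V$ and a number of bits $p\ge1$. On rows $h_1,\dots,h_T$, it computes
\begin{equation}\label{eq:head}
\frac{\sum_{i'\le i}\exp(A(h_i,h_{i'}))\,V(h_{i'})}{\sum_{i'\le i}\exp(A(h_i,h_{i'}))}
\end{equation}
exactly at position $i$, and rounds the result to the nearest element of $\{0,\dots,2^p-1\}$, with ties rounded up. The row $h_i^{(\ell)}$ is $h_i^{(\ell-1)}$ followed by the outputs of the heads of layer $\ell$. An $L$-layer \emph{decoder} outputs an arbitrary function of $h_T^{(L)}$. It has \emph{width} $w\ge1$ if the heads of each layer write at most $w$ bits per position in total. In a \emph{mask-free} transformer, the sums in \eqref{eq:head} run over all positions.

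The functions $A$ and $V$ absorb embeddings, normalization and feedforward blocks, and a vector-valued head is a list of scalar heads. So the model includes standard transformers whose attention outputs are stored in fixed point. One layer of width $O(H\log d)$ applies any $H$-local family with $s=0$, by copying the tokens in $N(k)$ to the query.

\subsection{The impossibility of inversion with few layers and few scratch tokens.}\label{sec:lower}

Our lower bound uses permutations like the one in Figure~\ref{fig:example}, with the largest table listed first.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
Let $L\ge1$, and let $t\ge2$, $\sigma\ge1$ and $d\ge\sigma^{L-1}t^{L^2+L+1}$ be powers of two. There is an explicit $(L+1)$-local family such that every $L$-layer decoder of width $w$ with fewer than $\sigma$ scratch tokens satisfies
\[
\Pr\big[\text{the output is }\pi_z^{-1}(k)\big]\le 13L\left(\frac{w\log d}{t}\right)^{1/4}
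\]
when $z$ and $k$ are uniform and independent.
\end{restatable}

Intuitively, the large tables have enough tokens to try all candidate preimages, but the mask hides the smaller tables from them. The later tokens see everything before them, but are too few to store it.

The depth may grow with $d$. If $w,s\le(\log d)^C$ for a constant $C$, take $\sigma=t=\Theta((\log d)^{C+4})$. The theorem then gives a family on which constant accuracy requires $\Omega(\sqrt{\log d/\log\log d})$ layers. The corresponding bound in \cite{CPW} is of order $\log\log n$.

\subsection{The possibility of inversion with more layers or without the mask.}\label{sec:depth}

One more layer is always enough, and so is removing the mask.

\begin{restatable}{theorem}{thmdepth}\label{thm:depth}
Every $H$-local family is inverted, with width $O(H\log d)$ and no scratch tokens, by \textup{(a)} a two-layer mask-free transformer and \textup{(b)} an $H$-layer decoder.
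\end{restatable}

Part (a) is exhaustive search. Part (b) is a classical argument about decision trees \cite{BI,Tardos}. It rests on the fact that two candidate preimages must depend on a common unread token, since otherwise some description would send both to $k$.

\subsection{The possibility of inversion with $d^{1/(L-1)+o(1)}$ scratch tokens.}\label{sec:scratch}

Our last theorem matches the lower bound at every depth from $2$ to $H-1$.

\begin{restatable}{theorem}{thmscratch}\label{thm:scratch}
Fix $H\ge1$ and $L\ge2$. Every $H$-local family is inverted by an $L$-layer decoder of width $(\log d)^{O(1)}$ with $d^{1/(L-1)+o(1)}$ scratch tokens. The $O(1)$ and $o(1)$ terms depend on $H$ and $L$ but not on the family.
\end{restatable}

The proof first reduces inversion to following a path that can be written in $\log d+O(1)$ bits. In one layer, $s$ scratch tokens can test all guesses for the next $\log s$ bits. Only one token guesses correctly, so a second layer seems necessary to inform the others. This gives the exponent $1/\lfloor L/2\rfloor$.

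We avoid the second layer by using the wrong guesses. Guesses are points in a vector space over a finite field. A token that guessed $y$ when the truth was $e$ continues to compute at $y$, and takes the \emph{direction} from $e$ to $y$ as its next guess. Adding up the results along a line through $e$ recovers what a token at $e$ would have obtained. All these sums can be postponed to the final layer.

\begin{corollary}
Fix $2\le L<H$ and $0<\varepsilon<1/(L-1)$. With $d^{1/(L-1)+o(1)}$ scratch tokens, $L$-layer decoders of polylogarithmic width invert every $H$-local family. With at most $d^{1/(L-1)-\varepsilon}$ scratch tokens, there is an $H$-local family on which every $L$-layer decoder of width $d^{o(1)}$ has accuracy $d^{-\Omega(1)}$.
\end{corollary}

For the second claim, apply Theorem~\ref{thm:lower} with the smallest $\sigma>d^{1/(L-1)-\varepsilon}$ and the largest permitted $t$, which is $d^{\Omega(1)}$.

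\begin{thebibliography}{99}
\bibitem{AHRS} R. Alur, C. Hays, M. Raghavan and D. Shah. The impossibility of inverse permutation learning in transformer models. arXiv:2509.24125, 2025.
\bibitem{BF} D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. \emph{STACS}, 1990.
\bibitem{BI} M. Blum and R. Impagliazzo. Generic oracles and oracle classes. \emph{FOCS}, 1987.
\bibitem{BL} R. Boppana and J. Lagarias. One-way functions and circuit complexity. \emph{Information and Computation}, 74, 1987.
\bibitem{CPW} L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
\bibitem{CGKS} B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan. Private information retrieval. \emph{Journal of the ACM}, 45, 1998.
\bibitem{CM} J. Cook and I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. \emph{STOC}, 2024.
\bibitem{Goyal} S. Goyal et al. Think before you speak: Training language models with pause tokens. arXiv:2310.02226, 2023.
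\bibitem{HPR} A. Henzinger, E. Pyne and S. Ragavan. Catalytic tree evaluation from matching vectors. arXiv:2602.14320, 2026.
\bibitem{Strassen} A. Kozachinskiy et al. Strassen attention, split VC dimension and compositionality in transformers. arXiv:2501.19215, 2025.
\bibitem{KOU} A. Kozachinskiy, V. Opazo and F. Urrutia. Indexing: the beginning and the end. arXiv:2607.22361, 2026.
\bibitem{LK} C. London and V. Kanade. Pause tokens strictly increase the expressivity of constant-depth transformers. arXiv:2505.21024, 2025.
\bibitem{MS} W. Merrill and A. Sabharwal. Exact expressive power of transformers with padding. arXiv:2505.18948, 2025.
\bibitem{NDL} E. Nichani, A. Damian and J. D. Lee. How transformers learn causal structure with gradient descent. arXiv:2402.14735, 2024.
\bibitem{MAF} G. Papamakarios, T. Pavlakou and I. Murray. Masked autoregressive flow for density estimation. \emph{NeurIPS}, 2017.
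\bibitem{PMB} J. Pfau, W. Merrill and S. R. Bowman. Let's think dot by dot: Hidden computation in transformer language models. \emph{COLM}, 2024.
\bibitem{Rudich} S. Rudich. \emph{Limits on the Provable Consequences of One-Way Functions}. PhD thesis, UC Berkeley, 1988.
\bibitem{Tardos} G. Tardos. Query complexity, or why is it difficult to separate $\mathrm{NP}^A\cap\mathrm{coNP}^A$ from $\mathrm{P}^A$ by random oracles $A$? \emph{Combinatorica}, 9, 1989.
\end{thebibliography}

\appendix

\section{Additional related work}\label{app:related}

Blank tokens were shown to help trained models in \cite{Goyal,PMB}. Merrill and Sabharwal \cite{MS} and London and Kanade \cite{LK} identify polynomially padded transformers with circuit classes. The latter also separate padded from unpadded models at constant precision, and leave logarithmic precision open. Our corollary gives a separation at each fixed depth $L\ge2$ that tolerates $d^{o(1)}$ bits of precision, and it determines the exponent of the padding required.

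Triangular maps like the one in Figure~\ref{fig:example} are used in autoregressive flows, where one direction is evaluated in parallel and the other sequentially \cite{MAF}. Permutations that are unconditionally one-way in the worst case are known for constant-depth Boolean circuits \cite{BL}. Lemma~\ref{lem:conflict} is the standard observation that conflicting certificates overlap \cite{BI,Tardos}. Rudich \cite{Rudich} used this kind of argument to invert permutations defined by an oracle.

From \cite{CPW} we take the layout of tables in decreasing size, a query that contributes to the addresses, and the idea of keeping several versions of each table that later tokens cannot yet distinguish. We replace their combinatorial selection of these versions by conditional resampling, which preserves the input distribution. Lemma~\ref{lem:count} handles exact softmax by a counting argument in the spirit of the one-layer bounds in \cite{Strassen,KOU}.

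Recovering a polynomial's value from a line through the point goes back to instance hiding and private information retrieval \cite{BF,CGKS}. Cook and Mertz \cite{CM} use such interpolation to compute in memory that is already occupied, and \cite{HPR} explains the connection between these subjects. In Lemma~\ref{lem:borrow}, the position of a scratch token plays the part of that memory.

\section{Proofs}\label{app:proofs}

Our first lemma bounds what one layer can reveal about a prefix. The bound is linear in the number of distinct rows that query the prefix, and only logarithmic in the number of inputs in which they occur.

\begin{lemma}\label{lem:count}
Run a decoder of width $w$ on $R$ inputs that share an unknown prefix. Suppose the rows $h_i^{(\ell)}$ are known in all $R$ inputs at every position after the prefix. Let $\mathcal I$ be a set of such positions, at which at most $E$ distinct rows $h_i^{(\ell)}$ occur in total. Then there are at most $2^{Ew(2\log R+4)}$ possibilities for the list of all rows $h_i^{(\ell+1)}$, $i\in\mathcal I$, in the $R$ inputs.
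\end{lemma}

\begin{proof}
Fix a $p$-bit head and one of the $E$ rows. The row contains its position, so it occurs at most once per input. By causality the prefix has the same rows in all inputs. It therefore contributes the same unknown pair $(X,Y)$ to the numerator and denominator of \eqref{eq:head} wherever our row occurs. In input $\rho$ the head rounds $(X+X_\rho)/(Y+Y_\rho)$, where $X_\rho,Y_\rho$ are known and the denominator is positive. The result is determined by which of the inequalities
\[
X+X_\rho\ge(j+\tfrac12)(Y+Y_\rho),\qquad 0\le j<2^p-1,
\]
hold. Over all inputs these involve at most $M=R2^p$ lines, which divide the plane into at most $2M^2+1\le4M^2$ vertices, edges and regions. So all outputs of this head at this row have at most $2^{2p+2\log R+2}\le2^{p(2\log R+4)}$ joint values. Multiply over heads and rows.
\end{proof}

Our constructions use two kinds of head. Give a large score to a chosen nonempty set of visible rows and score zero to the rest. There are finitely many inputs, so a large finite score puts \eqref{eq:head} within $1/4$ of the average value on that set. A head can therefore \emph{copy} a bit string from a chosen position or from a uniquely marked row. With $O(\log T)$ bits it can also \emph{count} the ones among single bits held at a chosen set of positions. To do so, use $2T$ times the bit as the value. Different counts then give averages at least $2$ apart, which remain distinguishable after rounding.

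\subsection{Proof of Theorem \ref{thm:lower}}

\thmlower*

We follow many correlated runs of the decoder that share the largest table. Together they will need almost all of its entries, but will have learned little about it.

\begin{proof}
\textbf{The family.} Put
\[
\alpha_0=\dots=\alpha_{L-2}=\sigma t^L,\qquad \alpha_{L-1}=t^L,\qquad n_0=1,\qquad n_{j+1}=n_j\alpha_jt\quad(0\le j<L).
\]
Then $n_L=\sigma^{L-1}t^{L^2+L}$, and we set $\alpha_L=d/n_L\ge t$. Identify $[d]$ with the tuples
\[
x=(a_0,c_1,a_1,\dots,c_L,a_L),\qquad a_j\in\Z_{\alpha_j},\quad c_j\in[t].
\]
The \emph{address} $u_j$ is the part of $x$ preceding $a_j$. It has $n_j$ possible values, and $u_{j+1}=(u_j,a_j,c_{j+1})$. Table $Z_j$ assigns an element of $\Z_{\alpha_j}$ to each such value. Define
\[
\pi_z(x)=(b_0,c_1,b_1,\dots,c_L,b_L),\qquad b_j=a_j+Z_j(u_j).
\]
This is $(L+1)$-local, and it is a permutation because $a_0,\dots,a_L$ can be recovered in order. The tables have at most $2n_L\le d$ entries in total. The description $z$ consists of enough fixed blanks to make its length $d$, followed by $Z_L,\dots,Z_0$, one entry per token. We call the query and scratch tokens the \emph{tail}. It has at most $\sigma$ positions.

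Let $\omega=25w\log d$. If $t<\omega$ the claimed bound exceeds $1$, so assume $t\ge\omega$ and put
\[
g=\lfloor\sqrt{t/\omega}\rfloor,\qquad m_j=g\alpha_j\quad(0\le j<L).
\]
Then
\begin{equation}\label{eq:sizes}
m_jn_j=(g/t)\,n_{j+1}\le n_{j+1}.
\end{equation}
Fix $b_0,\dots,b_L$. We bound the success probability over uniform independent tables and uniform $c=(c_1,\dots,c_L)$. Write $Z_{>j}=(Z_{j+1},\dots,Z_L)$.

\textbf{The runs.} We define random records $W_{-1},W_0,\dots,W_{L-1}$, with $W_{-1}$ constant. At stage $j\ge0$, draw $m_j$ independent copies $Z_j^1,\dots,Z_j^{m_j}$ from the conditional law of $Z_j$ given $(W_{j-1},Z_{>j})$. A \emph{$j$-run} is a tuple
\[
(c,i_0,\dots,i_j)\in[t]^L\times[m_0]\times\dots\times[m_j].
\]
Its input has query $(b,c)$ and tables $Z_0^{i_0},\dots,Z_j^{i_j},Z_{j+1},\dots,Z_L$. A $(-1)$-run is just a choice of $c$. By \eqref{eq:sizes}, the number of $j$-runs is at most $t^Ln_{j+1}\le d^2$.

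The record $W_j$ consists of $W_{j-1}$, the new copies, and the rows $h^{(j+1)}$ of every $j$-run at all positions in tables $0,\dots,j$ and in the tail. There is one exception: at stage $j=L-1$, the only tail position recorded is the last one.

By construction, for every $i$,
\begin{equation}\label{eq:law}
(W_{j-1},Z_j^i,Z_{>j})\quad\text{has the same law as}\quad(W_{j-1},Z_j,Z_{>j}).
\end{equation}
This has two consequences. First, by induction, the tables of any fixed run are uniform and independent. Second, $W_{j-1}$ determines the rows $h^{(j)}$ of each $(j-1)$-run in tables $0,\dots,j-1$ and in the tail. (For $j=0$ these are just the initial tail rows.) By \eqref{eq:law}, these rows almost surely remain correct when $Z_j$ is replaced by $Z_j^i$. So in a $j$-run they are determined by $W_{j-1}$ and do not depend on $i_j$.

\textbf{The records carry little information.} We count the distinct rows $h^{(j)}$, over all $j$-runs, at the positions recorded at stage $j$.
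\begin{itemize}
\item In table $j$, a row depends only on its position and $i_j$, by causality. This gives at most $m_jn_j$ rows.
\item In table $l<j$, a row depends only on its position and $i_l,\dots,i_{j-1}$. By \eqref{eq:sizes} this gives at most $n_lm_l\cdots m_{j-1}\le n_j$ rows.
\item Each tail position has at most $t^Lm_0\cdots m_{j-1}\le t^Ln_j$ rows. We record at most $\sigma$ such positions if $j<L-1$, and one if $j=L-1$. In both cases this gives at most $\alpha_jn_j$ rows.
\end{itemize}
Since $j\le\alpha_j\le m_j$, the total is at most $3m_jn_j$.

Given $W_{j-1}$ and the new copies, we can describe the rest of $W_j$ in two steps. First give the rows $h^{(j)}$ in table $j$, using at most $Lw\,m_jn_j$ bits. Then all rows $h^{(j)}$ after table $j+1$ are known, and Lemma~\ref{lem:count} applies with $R\le d^2$ and $E\le3m_jn_j$. As $L\le\log d$, the conditional entropy of $W_j$ is at most
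\begin{equation}\label{eq:entropy}
Lw\,m_jn_j+3m_jn_j\cdot8w\log d\le\omega\,m_jn_j.
\end{equation}

Let $D_j=I(Z_{>j};W_j)$, so $D_{-1}=0$. The copies are independent given $(W_{j-1},Z_{>j})$, and $Z_j$ is independent of $Z_{>j}$. Hence
\begin{align*}
I(Z_{>j};W_{j-1},Z_j^1,\dots,Z_j^{m_j})
&\le I(Z_{>j};W_{j-1})+m_j\,I(Z_{>j};Z_j\mid W_{j-1})\\
&\le m_j\,I(Z_{>j};W_{j-1},Z_j)\\
&=m_j\,I(Z_{>j};W_{j-1}\mid Z_j)\le m_jD_{j-1}.
\end{align*}
With \eqref{eq:entropy}, this gives $D_j\le m_jD_{j-1}+\omega m_jn_j$. Dividing by $n_{j+1}$ and using $g/t\le1/(g\omega)$, we obtain by induction
\begin{equation}\label{eq:info}
\frac{D_j}{n_{j+1}}\le\frac gt\left(\frac{D_{j-1}}{n_j}+\omega\right)\le\frac2g.
\end{equation}

For $0\le j\le L$, let $p_{j,u}$ be the conditional law of $Z_j(u)$ given $(W_{j-1},Z_{>j})$. The entries of $Z_j$ are independent, so
\[
\sum_uI(Z_j(u);W_{j-1},Z_{>j})\le I(Z_j;W_{j-1},Z_{>j})=I(Z_j;W_{j-1}\mid Z_{>j})\le D_{j-1}.
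\]
Write $\|\cdot\|$ for total variation distance. Pinsker's inequality, Jensen's inequality and \eqref{eq:info} give
\begin{equation}\label{eq:pinsker}
\frac1{n_j}\sum_u\E\|p_{j,u}-\Unif\|\le\sqrt{\frac{D_{j-1}}{2n_j}}\le g^{-1/2}.
\end{equation}

\textbf{The addresses are spread out.} Let $\mu_j$ be the distribution of the address $u_j$ of the true preimage in a uniformly chosen $(j-1)$-run. This address is determined by $c_1,\dots,c_j$ and the run's copies of tables $0,\dots,j-1$. For $j<L$, let $\hat p_{j,u}$ be the empirical distribution of $Z_j^1(u),\dots,Z_j^{m_j}(u)$. In a uniformly chosen $j$-run, $i_j$ and $c_{j+1}$ are independent of each other and of $u_j$. Therefore
\[
\mu_{j+1}(u,a,c')=\mu_j(u)\,\hat p_{j,u}(b_j-a)/t,
\]
which implies
\[
\|\mu_{j+1}-\Unif\|\le\|\mu_j-\Unif\|+\frac1{n_j}\sum_u\|\hat p_{j,u}-\Unif\|.
\]
Given $(W_{j-1},Z_{>j})$, the values $Z_j^i(u)$ are independent samples from $p_{j,u}$. The conditional expectation of $\|\hat p_{j,u}-p_{j,u}\|$ is thus at most $\frac12\sum_a\sqrt{p_{j,u}(a)/m_j}\le\frac12\sqrt{\alpha_j/m_j}=\frac12g^{-1/2}$. Since $\mu_0$ is uniform, \eqref{eq:pinsker} yields
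\[
\E\|\mu_L-\Unif\|\le\tfrac32Lg^{-1/2}.
\]

\textbf{The success probability.} Every run has uniform independent tables, so the success probability equals the expected fraction of $(L-1)$-runs that succeed. The record $W_{L-1}$ determines the output and the address $u_L$ of each run. A run succeeds only if the last field of its output equals $b_L-Z_L(u_L)$. Given $W_{L-1}$, this has probability at most $1/\alpha_L+\|p_{L,u_L}-\Unif\|$.

Averaging over runs means drawing $u_L$ from $\mu_L$. Drawing it uniformly instead changes the average by at most $\|\mu_L-\Unif\|$. By \eqref{eq:pinsker}, the success probability is at most
\[
\frac1{\alpha_L}+g^{-1/2}+\tfrac32Lg^{-1/2}\le4Lg^{-1/2}\le4\sqrt2\,L\left(\frac\omega t\right)^{1/4}\le13L\left(\frac{w\log d}t\right)^{1/4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:depth}}

\thmdepth*

Fix an input $(z,k)$ and let $x^*=\pi_z^{-1}(k)$. For a set of positions $J\subseteq[d]$, call $x$ \emph{possible} if $\pi_{z'}(x)=k$ for some $z'$ that agrees with $z$ on $J$. Then $x^*$ is possible. Let $\hat x(J)$ be the least possible element. It is determined by $J$, $k$ and the entries of $z$ in $J$.

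\begin{lemma}\label{lem:conflict}
\textup{(i)} If $N(x^*)\not\subseteq J$, then $N(\hat x(J))$ contains an element of $N(x^*)\setminus J$.
\textup{(ii)} If $N(x^*)\subseteq J$ or $N(\hat x(J))\subseteq J$, then $\hat x(J)=x^*$.
\end{lemma}

\begin{proof}
Both claims are clear if $\hat x(J)=x^*$. Otherwise let $x=\hat x(J)$, with witness $z'$. It suffices to show $N(x)\cap N(x^*)\not\subseteq J$. If this intersection were contained in $J$, the description equal to $z'$ on $N(x)$ and to $z$ elsewhere would agree with $z$ on $N(x^*)$. It would send both $x$ and $x^*$ to $k$, which no permutation does.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
(a) In the first layer, each position $x\in[d]$ copies $k$ and the tokens in $N(x)$. It marks itself if $\pi_z(x)=k$. In the second layer, the query copies the index of the marked position.

(b) Let $J_0=\emptyset$. In layer $\ell$, the query copies the tokens in $N(\hat x(J_{\ell-1}))$ and adds their positions to $J_{\ell-1}$ to form $J_\ell$. By Lemma~\ref{lem:conflict}(i), each layer adds an element of $N(x^*)$ until none is missing. So $N(x^*)\subseteq J_H$, and the output $\hat x(J_H)$ is correct by (ii).
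\end{proof}

\subsection{Proof of Theorem \ref{thm:scratch}}

\thmscratch*

Let $\xi$ be the binary encoding of $(z,k)$, with $\log d$ bits per token. A \emph{chain of bandwidth $B$} computes bit strings $e_1,\dots,e_r$ of fixed lengths, called links, and then an output. Each link, and the output, is a function of the earlier links and of at most $B$ bits of $\xi$ whose locations are determined by the earlier links. These rules are defined for all values of the earlier links. The \emph{length} of a chain is the total length of its links.

Writing down the $H$ positions in $N(x^*)$ directly would give length $H\log d$. The next lemma removes the factor $H$.

\begin{lemma}\label{lem:chain}
For fixed $H$, every $H$-local family has a list of $(\log d)^{O(1)}$ chains with the following properties. Each has at most $H$ links, bandwidth $O(\log d)$ and length at most $\log d+O(1)$. On every input, each chain outputs $x^*$ or $0$, and at least one outputs $x^*$.
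\end{lemma}

\begin{proof}
Let $\deg(J)=|\{x:J\subseteq N(x)\}|$. For each $J$, fix a ranking of the positions $v\notin J$ in order of nonincreasing $\deg(J\cup\{v\})$. Since
\[
\sum_{v\notin J}\deg(J\cup\{v\})\le H\deg(J),
\]
the position $v$ of rank $\rho$ satisfies
\begin{equation}\label{eq:rank}
\rho\cdot\deg(J\cup\{v\})\le H\deg(J).
\end{equation}
A sequence of links, read as integers, names sets $J_0=\emptyset,J_1,J_2,\dots$ as follows. We obtain $J_i$ by adding to $J_{i-1}$ the position of rank $e_i+1$ in its ranking, if there is one. This naming does not depend on the input.

We include one chain for each $0\le r\le H$, each $(\beta_1,\dots,\beta_r)\in[H]^r$, and each list of lengths $\ell_1,\dots,\ell_r\ge0$ with sum at most $\log d+H\log(2H)$. Its link $e_i$ is one less than the rank of the $\beta_i$th element of $N(\hat x(J_{i-1}))$, written in $\ell_i$ bits. If this is undefined or does not fit, $e_i$ is all zeros. The output is $\hat x(J_r)$ if $N(\hat x(J_r))\subseteq J_r$, and $0$ otherwise. Each step reads only $k$ and the tokens in the current set $J_i$. By Lemma~\ref{lem:conflict}(ii), every nonzero output is $x^*$.

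Now fix an input and let $r=|N(x^*)|$. By Lemma~\ref{lem:conflict}(i), some choice of the $\beta_i$ adds the elements of $N(x^*)$ one at a time. Let $\rho_1,\dots,\rho_r$ be their ranks. Multiplying \eqref{eq:rank} over these steps, with $\deg(J_0)=d$ and $\deg(J_r)\ge1$, gives $\prod_i\rho_i\le H^Hd$. So the lengths $\ell_i=\lceil\log\rho_i\rceil$ are permitted, and the corresponding chain outputs $x^*$.
\end{proof}

We next describe what the scratch tokens do. A \emph{program} with $R$ rounds and bandwidth $B$ asks, in each round, for the values of $B$ parities of bits of $\xi$. The parities may depend on the earlier answers, and the program finally outputs a bit string determined by all answers. Its rules are defined for every history of answers, including histories that never occur.

An \emph{$(R,B,\tau,\nu)$-grid} for a function $f$ consists of $\tau$ groups of $\nu$ such programs, with two properties. Programs in the same group ask the same first-round questions, and on every $\xi$ the XOR of all outputs is $f(\xi)$. We can increase $\nu$ by adding programs that output zero. We can also insert an idle first round, which merges all groups:
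\begin{equation}\label{eq:idle}
\text{an $(R,B,\tau,\nu)$-grid gives an $(R+1,B,1,\tau\nu)$-grid.}
\end{equation}

The key step prepends a link without using another round. Trying every value of the link would multiply the number of programs. The following lemma instead makes the groups more numerous and correspondingly smaller.

\begin{lemma}\label{lem:borrow}
Let $e(\xi)\in\{0,1\}^\ell$ be a function of $B$ fixed bits of $\xi$, and suppose each function $f_e$, $e\in\{0,1\}^\ell$, has an $(R,B,\tau,\nu)$-grid. Let $\kappa,m$ be positive integers with $\kappa^m\ge2^\ell$, and let $q\ge m\kappa(B+1)^R+2$ be a power of two. Then $\xi\mapsto f_{e(\xi)}(\xi)$ has a grid with parameters
\[
\big(R,\ \ B(1+\log q),\ \ \tau q^m,\ \ q\lceil\nu/q^m\rceil\big).
\]
\end{lemma}

\begin{proof}
Let $\F$ be the field with $q$ elements. Any known $\F$-linear combination of parities of $\xi$ can be obtained by asking for $\log q$ parities, one for each coordinate of $\F$ over $\F_2$.

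Choose $K\subseteq\F$ of size $\kappa$, and identify $\{0,1\}^\ell$ with a subset of $K^m$. Put $\nu'=\lceil\nu/q^m\rceil$. After padding, index the programs of the grid for $f_e$ as $P_{e,\theta,v,j}$, with group $\theta\in[\tau]$, $v\in\F^m$ and $j\in[\nu']$.

\emph{Extending the first round.} Let $a_{e,\theta}\in\{0,1\}^B$ be the first-round answers, on input $\xi$, of group $\theta$ in the grid for $f_e$. Let $\chi_e$ be the Lagrange polynomial of degree at most $m(\kappa-1)$ that is $1$ at $e$ and $0$ on the rest of $K^m$. Define
\[
U_\theta(y)=\sum_e\chi_e(y)\,a_{e,\theta}\in\F^B\qquad(y\in\F^m).
\]
Then $U_\theta(e)=a_{e,\theta}$. The vector $U_\theta(y)$ is given by $B\log q$ parities that depend only on $(\theta,y)$.

\emph{Extending the later rounds.} For a bit string $\gamma$, let $\delta_\gamma$ be the multilinear polynomial that is $1$ at $\gamma$ and $0$ at all other bit strings of that length. For a program $P$, let $\mathrm{ans}(\gamma)$ be the answers on $\xi$ to the questions it asks after history $\gamma$. Let $\mathrm{out}(\gamma)$ be its output after a complete history $\gamma$. Given any $a_1\in\F^B$, define
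\begin{align*}
a_{i+1}&=\sum_{\gamma\in\{0,1\}^{iB}}\delta_\gamma(a_1,\dots,a_i)\,\mathrm{ans}(\gamma)\qquad(1\le i<R),\\
\widetilde P(a_1)&=\sum_{\gamma\in\{0,1\}^{RB}}\delta_\gamma(a_1,\dots,a_R)\,\mathrm{out}(\gamma).
\end{align*}
We use three properties of $\widetilde P$. First, if $a_1$ is the true first-round answer, then $\widetilde P(a_1)$ is the output of $P$. Second, $\widetilde P(a_1)$ can be computed from $a_1$ in $R-1$ rounds of $B\log q$ parities, because the coefficients defining $a_{i+1}$ are known once $a_1,\dots,a_i$ are.

Third, for fixed $\xi$, each coordinate of $\widetilde P$ is a polynomial in $a_1$ of degree at most $(B+1)^R$. To see this, let $\Delta_i$ be the sum of the degrees of all coordinates of $a_1,\dots,a_i$, counting constants as degree zero. Then $\Delta_1=B$. Multilinearity gives $\Delta_{i+1}\le(B+1)\Delta_i$ and $\deg\widetilde P\le\Delta_R$.

\emph{The new grid.} Fix an $\F_2$-linear map $\phi:\F\to\F_2$ with $\phi(1)=1$, applied coordinatewise to vectors. The new groups are indexed by $(\theta,y)\in[\tau]\times\F^m$, and their programs by $(\lambda,j)\in(\F\setminus\{0\})\times[\nu']$. In its first round, such a program obtains both $e=e(\xi)$ and $U_\theta(y)$. These questions depend only on its group. It then sets
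\[
v=(y-e)/\lambda,
\]
and uses its remaining $R-1$ rounds to output $\phi\big(\widetilde P_{e,\theta,v,j}(U_\theta(y))\big)$. This fits the stated parameters.

Fix $\xi$. For each $\lambda\ne0$, the map $y\mapsto v$ is a bijection of $\F^m$. The XOR of all outputs is therefore
\begin{equation}\label{eq:sum}
\sum_{\theta,v,j}\phi\Big(\sum_{\lambda\ne0}\widetilde P_{e,\theta,v,j}\big(U_\theta(e+\lambda v)\big)\Big).
\end{equation}
The inner summand is a polynomial in $\lambda$ of degree at most $m\kappa(B+1)^R\le q-2$. Every such polynomial sums to zero over $\F$. In characteristic two, its sum over $\lambda\ne0$ thus equals its value at $0$. That value is $\widetilde P_{e,\theta,v,j}(a_{e,\theta})$, the output of $P_{e,\theta,v,j}$ on $\xi$. Since $\phi$ fixes bits, \eqref{eq:sum} equals $f_e(\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scratch}]
Take a chain from Lemma~\ref{lem:chain}. Divide its bits into $L-1$ consecutive segments, each of length at most $(\log d)/(L-1)+O(1)$. Split the links at segment boundaries and discard empty links. The result is a chain with the same output and bandwidth and at most $H+L$ links.

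Any assignment to an initial sequence of links defines a function of $\xi$, obtained by running the rest of the chain. We build grids for these functions, working backward from the last link. At each step the parameters are the same for all assignments. When every link is assigned, one program reading $O(\log d)$ bits suffices, so we start with a $(1,O(\log d),1,1)$-grid. To pass a link of length $\ell$, apply Lemma~\ref{lem:borrow} with
\[
\kappa=2^{\lceil\sqrt{\log d}\rceil},\qquad m=\lceil\ell/\log\kappa\rceil,
\]
and the smallest permitted $q$. At each of the $L-2$ boundaries between segments, apply \eqref{eq:idle}. We end with a grid of $L-1$ rounds for the output of the chain.

There are a constant number of steps. By induction, throughout the process $B=(\log d)^{O(1)}$ and $q\le\kappa(\log d)^{O(1)}=d^{o(1)}$. Since $m=O(\sqrt{\log d})$,
\[
q^m\le2^\ell\kappa(\log d)^{O(m)}=2^\ell d^{o(1)}.
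\]
Each segment starts with one group, so the number of groups never exceeds $d^{1/(L-1)+o(1)}$. Step \eqref{eq:idle} preserves the total number of programs. Lemma~\ref{lem:borrow} changes it from $\tau\nu$ to at most $q(\tau\nu+\tau q^m)$, where $\tau q^m$ is the new number of groups. Hence the total also never exceeds $d^{1/(L-1)+o(1)}$.

Pad the grids of all chains to a common number $s$ of programs. Scratch token $i$ runs the $i$th program of every grid, one round per layer. It obtains a parity of $\xi$ from $\log d$ counting heads, one for each bit of a token. The mask permits this because $z$ and $k$ precede the scratch tokens. There are polylogarithmically many grids, each of polylogarithmic bandwidth, so the width is $(\log d)^{O(1)}$.

In layer $L$, the last token counts each output bit of each grid over all $s$ scratch tokens. The parities of these counts are the outputs of the chains. It returns a nonzero one, which exists and equals $\pi_z^{-1}(k)$ by Lemma~\ref{lem:chain}.
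\end{proof}

\end{document}
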